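\documentclass[11pt,reqno]{amsart}

\usepackage[margin=1in]{geometry}
\usepackage{amssymb,mathrsfs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\sA}{\mathscr{A}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\emptyset}{\varnothing}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{A dimension-free spread lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
According to the spread lemma, if a family of sets of size at most $k$ carries an $R$-spread measure, then a $p$-biased random set is likely to contain one of its members once $p\ge C(\log k)/R$. We prove a stronger statement in which the sizes of the sets play no role. Let $\pi$ be any probability measure on a family of subsets of a finite set, and let $r\ge1$. For $p\ge Cr/R$, the random set contains no member of the family with probability at most
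\[
e^{-r}\sum_{S\ne\emptyset}R^{r|S|}\,\pi(S\subseteq\bA)^{r+1}\,.
\]
The linear dependence of $p$ on $r$ is optimal. Up to the universal constant $C$, the case $r=1$ is the second moment method, and $r\asymp\log k$ gives the spread lemma. Other values of $r$ give the recent spread lemma for bounded VC dimension, and logarithm-free thresholds for graphs such as the square of a Hamilton cycle.

The proof uses no fragmentation. We delete elements at random, and follow the least weighted $\ell^s$ norm of the containment probabilities of a measure on the surviving sets.
\end{abstract}

\maketitle

\section{Introduction}

The spread lemma originates in the work of Alweiss, Lovett, Wu and Zhang on sunflowers \cite{ALWZ}. Frankston, Kahn, Narayanan and Park \cite{FKNP} sharpened it to prove Talagrand's fractional Kahn--Kalai conjecture \cite{Tal}. Further proofs are due to Rao \cite{Rao}, Tao \cite{Tao}, and Mossel, Niles-Weed, Sun and Zadik \cite{MNSZ}. The last of these iterates a truncated second moment estimate $\log k$ times, where $k$ bounds the sizes of the sets. Park and Pham \cite{PP} proved the integral Kahn--Kalai conjecture, and Bell \cite{Bell} obtained the optimal dependence on the error probability in their theorem.

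The factor $\log k$ is sometimes necessary, and much later work asks when it can be reduced. Kahn, Narayanan and Park \cite{KNP} removed it for the square of a Hamilton cycle, and their method was extended in \cite{EP,Spiro}. Shangguan \cite{Shang} replaced it by the logarithm of the VC dimension. Li \cite{Li} and Fang and Wang \cite{FW} proved statements with no logarithm but a weaker conclusion: a spread set is covered by two dependent biased sets, and a random thinning of it is covered by one.

Here we replace $\log k$ by a free parameter $r$, and the spread condition by a bound on an $r$-th moment. The resulting theorem contains the second moment method, the spread lemma and Shangguan's bound, up to constants.

\subsection{The spread lemma and its moment version}

Let $X$ be a finite set. For a random subset $\bA\sim\pi$ of $X$, abbreviate $\pi[S]=\pi(S\subseteq\bA)$. The measure $\pi$ is \emph{$R$-spread} if $R^{|S|}\pi[S]\le1$ for every $S\subseteq X$. We write $\bV\sim\Q_p$ for the random set that contains each element of $X$ independently with probability $p$. In the form of \cite[Theorem~1.2]{MNSZ}, the spread lemma concerns a family $\sA$ of sets of size at most $k$, where $k\ge2$, that supports an $R$-spread measure. It asserts that $\bV$ contains a member of $\sA$ with probability at least $0.9$ when $p\ge C(\log k)/R$.

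The spread condition looks only at the largest of the ratios $R^{|S|}\pi[S]$. The following quantity also records how many of them are large.

\begin{definition}\label{d:moment}
For real $r\ge1$ and $R>0$, the \emph{$r$-th spread moment} of $\pi$ is
\[
\Delta_r(\pi,R)=\E\sum_{\emptyset\ne S\subseteq\bA}\big(R^{|S|}\pi[S]\big)^r
=\sum_{S\ne\emptyset}R^{r|S|}\pi[S]^{r+1}\,.
\]
\end{definition}

If $r$ is an integer and $\bA_0,\dots,\bA_r$ are independent samples from $\pi$, then
\begin{equation}\label{e:replica}
1+\Delta_r(\pi,R)=\E\Big[(1+R^r)^{|\bA_0\cap\cdots\cap\bA_r|}\Big]\,.
\end{equation}
Our main result is the following.

\begin{theorem}[dimension-free spread lemma]\label{thm:main}
There is a universal constant $C$ with the following property. Let $\pi$ be a probability measure supported on a family $\sA$ of subsets of $X$, and let $r\ge1$ and $R>0$. If $Cr/R\le p\le1$, then
\[
\Q_p\big(\bV\text{ contains no member of }\sA\big)\le e^{-r}\Delta_r(\pi,R)\,.
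\]
\end{theorem}

To recover the spread lemma, suppose that $\pi$ is $R$-spread and that its sets have size at most $k$. Then $\Delta_r(\pi,R/2)\le(1+2^{-r})^k-1$. For $0<\eta\le1/2$, the choice $r=\log_2(k/\eta)$ makes this at most $2\eta$. Hence the failure probability is at most $\eta$ when $p\ge2C\log_2(k/\eta)/R$.

The gain comes when few subsets of $\bA$ are close to tight in the spread condition, so that a smaller $r$ suffices. The next corollary is an example. We write $v(J)$ and $|J|$ for the numbers of vertices and edges of a graph $J$.

\begin{corollary}\label{c:graphs}
Let $F$ be a graph with at most $n$ vertices and maximum degree $D\ge1$. Let $q>0$ and $0<\gamma\le1$, and suppose that
\[
n^{v(J)-1}q^{|J|}\ge n^\gamma
\]
for every connected subgraph $J\subseteq F$ with at least one edge. If $100CD^3q/\gamma\le p\le1$, then $G(n,p)$ contains a copy of $F$ with probability at least $0.9$.
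\end{corollary}

Section~\ref{s:proof} proves Theorem~\ref{thm:main}. Section~\ref{s:comments} shows that the factor $r$ is necessary, derives the VC bound and Corollary~\ref{c:graphs}, and discusses the sources of the method. Our value of $C$ is large, and we claim no improvement of the numerical constant in the original lemma.

\section{Proof of Theorem~\ref{thm:main}}\label{s:proof}

For $s\ge2$ and $\kappa>0$, define
\[
\|\pi\|_{s,\kappa}=\bigg(\sum_{S\subseteq X}\Big(\frac{\pi[S]}{\kappa^{|S|}}\Big)^s\bigg)^{1/s}\,,
\qquad
N_{s,\kappa}(\sA)=\min_\pi\|\pi\|_{s,\kappa}\,.
\]
The minimum is over probability measures on $\sA$, and is $\infty$ if $\sA$ is empty. The term $S=\emptyset$ shows that $N_{s,\kappa}(\sA)\ge1$. Normalizing the terms of the sum gives a probability measure $\omega$, whose mean size and entropy we denote by $m$ and $H$:
\begin{equation}\label{e:omega}
\omega(S)=\bigg(\frac{\pi[S]}{\kappa^{|S|}\|\pi\|_{s,\kappa}}\bigg)^s\,,\qquad
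m=\sum_S\omega(S)|S|\,,\qquad
H=\sum_S\omega(S)\log\frac1{\omega(S)}\,.
\end{equation}
For fixed $\pi$, differentiation gives
\begin{equation}\label{e:derivs}
\frac{\partial}{\partial\kappa}\log\|\pi\|_{s,\kappa}=-\frac m\kappa\,,\qquad
\frac{\partial}{\partial s}\log\|\pi\|_{s,\kappa}=-\frac H{s^2}\,.
\end{equation}
The main step is to bound the effect of deleting one element by these same two quantities.

\begin{theorem}\label{thm:step}
Let $s\ge2$ and $0<\kappa\le1/(100s)$, and put $\epsilon=2000s\kappa$. Suppose that $N=N_{s,\kappa}(\sA)\le2$. Let $\pi$ be a minimizer, and define $m$ and $H$ by \eqref{e:omega}. For $x\in X$, let $\sA_x=\{A\in\sA:x\notin A\}$ and $N_x=N_{s,\kappa}(\sA_x)$. Then
\begin{equation}\label{e:step}
\frac12\sum_{x\in X}\bigg(1-\frac{N^2}{N_x^2}\bigg)\le\Big(1-\frac1s+\epsilon\Big)m+\frac{\epsilon H}{s}\,.
\end{equation}
\end{theorem}

By \eqref{e:derivs}, random deletions can therefore be paid for by slowly increasing $\kappa$ and $s$. We carry this out in \S\ref{ss:main}. Until then we work under the hypotheses of Theorem~\ref{thm:step}. Since $N\le2$, we have
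\begin{equation}\label{e:spread}
\pi[S]\le q^{|S|}\quad\text{for all }S\subseteq X\,,\qquad\text{where }q=2\kappa\le\tfrac1{100}\,.
\end{equation}
In particular, every $\sA_x$ is nonempty.

\subsection{The witness model}\label{ss:witness}

Let $s'=s/(s-1)\in(1,2]$, and define weights
\[
w_S=\frac{\pi[S]^{s-1}}{\kappa^{s|S|}N^s}\,.
\]
They satisfy
\begin{equation}\label{e:weights}
w_S\,\pi[S]=\omega(S)\,,\qquad\big(\kappa^{|S|}w_S\big)^{s'}=N^{-s'}\omega(S)\,.
\end{equation}
Moving $\pi$ towards the point mass at a set $A\in\sA$ cannot decrease $\|\pi\|_{s,\kappa}^s$. Differentiating in this direction, we obtain
\begin{equation}\label{e:cover}
\sum_{S\subseteq A}w_S\ge1\quad\text{for all }A\in\sA\,.
\end{equation}
The $\pi$-average of the left-hand side is $\sum_S\omega(S)=1$, so equality holds for all $A\in\supp\pi$.

We can thus sample $\bA\sim\pi$, and then a \emph{witness} $\bS\subseteq\bA$ that equals each $S\subseteq\bA$ with probability $w_S$. The law of $\bS$ is $\omega$. Given $\bS=S$, the law of $\bA$ is $\pi$ conditioned on $S\subseteq\bA$.

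Let $w^x_S$ be the weights obtained in the same way from a minimizer for $\sA_x$. They vanish when $x\in S$, and they satisfy \eqref{e:cover} for $A\in\sA_x$. For $S\in\supp\omega$, put
\[
u_x(S)=\Big(1-\frac{w^x_S}{w_S}\Big)\one\{x\notin S\}\le1\,.
\]
If $A\in\supp\pi$ and $x\notin A$, then
\begin{equation}\label{e:sign}
\E\big[u_x(\bS)\,\big|\,\bA=A\big]=1-\sum_{S\subseteq A}w^x_S\le0\,.
\end{equation}
Finally, set
\[
\delta=100s\kappa\le1\,,\qquad Q=\E\sum_{x\in X}|u_x(\bS)|\min\big\{|u_x(\bS)|,\delta\big\}\,.
\]

\begin{lemma}\label{l:reduction}
To prove \eqref{e:step}, it is enough to show that
\begin{equation}\label{e:goal}
\E\sum_{x\in\bA}u_x(\bS)\le\frac Q{4s}+\epsilon\Big(m+\frac Hs\Big)\,.
\end{equation}
\end{lemma}

\begin{proof}
Applying \eqref{e:weights} to both $\sA_x$ and $\sA$ gives
\[
\Big(\frac N{N_x}\Big)^{s'}=N^{s'}\sum_S\big(\kappa^{|S|}w^x_S\big)^{s'}
\ge\E\bigg[\Big(\frac{w^x_{\bS}}{w_{\bS}}\Big)^{s'}\bigg]
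=\E\big[(1-u_x(\bS))^{s'}\big]-\PP(x\in\bS)\,.
\]
The function $\varphi(u)=u-(1-(1-u)^{s'})/s'$ is convex on $(-\infty,1]$, with $\varphi(0)=\varphi'(0)=0$. On $[-1,1)$ we have $\varphi''(u)=(s'-1)(1-u)^{s'-2}\ge1/(2s)$. Hence $\varphi(u)\ge u^2/(4s)$ for $|u|\le\delta$, and by convexity
\[
\varphi(u)\ge\frac{|u|\min\{|u|,\delta\}}{4s}\quad\text{for all }u\le1\,.
\]
Also $N\le N_x$, and $(1-z^2)/2\le(1-z^{s'})/s'$ for $z\in[0,1]$. Combining these facts and summing over $x$, we get
\[
\frac12\sum_{x\in X}\bigg(1-\frac{N^2}{N_x^2}\bigg)\le\frac m{s'}+\E\sum_{x\in X}u_x(\bS)-\frac Q{4s}\,.
\]
By \eqref{e:sign}, the terms with $x\notin\bA$ have nonpositive expectation. Since $1/s'=1-1/s$, the lemma follows.
\end{proof}

\subsection{Comparison with independent labels}\label{ss:labels}

To bound the sum over $x\in\bA$ in \eqref{e:goal}, we compare $\bA$ with a product measure. Fix an integer $L\ge1$ with $2^Lq\ge1$. For $\lambda\ge0$, let $\mu_\lambda$ be the law on $\{0,\dots,L\}$ given by
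\[
\mu_\lambda(\{i,\dots,L\})=\frac1{1+\lambda(2^i-1)}\,,\qquad0\le i\le L\,.
\]
Thus $\mu_0$ is the point mass at $L$. The law $\mu_1$ gives mass $1/2$ to $0$ and has mean at most $1$.

Let $\xi=(\xi_x)_{x\in X}$ have independent coordinates with law $\mu_q$. Given $\bA\sim\pi$, let $\zeta$ have independent coordinates, with law $\mu_1$ for $x\in\bA$ and law $\mu_0$ for $x\notin\bA$. The next lemma is a many-label form of the thinning theorem of Fang and Wang \cite{FW}, and its proof adapts the kernel method of \cite{Li,FW}.

\begin{lemma}\label{l:labels}
If $\Gamma:\{0,\dots,L\}^X\to\mathbb R$ is nonincreasing in each coordinate, then $\E\Gamma(\zeta)\le\E\Gamma(\xi)$.
\end{lemma}

\begin{proof}
It suffices to show that $\PP(\zeta\in\mathcal D)\ge\PP(\xi\in\mathcal D)$ for every nonempty upward closed set $\mathcal D\subseteq\{0,\dots,L\}^X$. Write $P=\PP(\xi\in\mathcal D)>0$.

Let $M^\lambda_i(\ell)=(1+\lambda(2^i-1))\one\{\ell\ge i\}$. Under $\mu_\lambda$, the product $M^\lambda_iM^\lambda_j$ has mean $1+\lambda(2^{\min\{i,j\}}-1)$. Consequently the functions $\chi^\lambda_0=1$ and $\chi^\lambda_i=M^\lambda_i-M^\lambda_{i-1}$, $1\le i\le L$, are orthogonal, and $\chi^\lambda_i$ has second moment $\lambda2^{i-1}$ for $i\ge1$.

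For $\mathbf i\in\mathcal D$, the functions $\ell\mapsto\prod_xM^q_{i_x}(\ell_x)$ are linearly independent and vanish outside $\mathcal D$. So they span all functions that vanish outside $\mathcal D$. Let $a_{\mathbf i}$ be the coefficients of $\one_{\mathcal D}$ in this basis. For $\boldsymbol\lambda\in[0,\infty)^X$, define
\[
h_{\boldsymbol\lambda}(\ell)=\sum_{\mathbf i\in\mathcal D}a_{\mathbf i}\prod_xM^{\lambda_x}_{i_x}(\ell_x)
=\sum_{\mathbf j}b_{\mathbf j}\prod_x\chi^{\lambda_x}_{j_x}(\ell_x)\,,
\qquad b_{\mathbf j}=\sum_{\mathbf i\in\mathcal D,\ \mathbf i\ge\mathbf j}a_{\mathbf i}\,.
\]
This function also vanishes outside $\mathcal D$. Under $\bigotimes_x\mu_{\lambda_x}$ it has mean $b_{\mathbf0}$ and second moment
\[
\sum_{\mathbf j}b_{\mathbf j}^2\prod_{x:j_x\ge1}\lambda_x2^{j_x-1}\,.
\]
When every $\lambda_x$ equals $q$, both of these equal $P$. Now take $\lambda_x=\one\{x\in\bA\}$ and average over $\bA$. The variable $h_{\boldsymbol\lambda}(\zeta)$ has mean $P$, and by \eqref{e:spread} its second moment is at most $P$. The Cauchy--Schwarz inequality gives $P^2\le P\cdot\PP(\zeta\in\mathcal D)$.
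\end{proof}

We use this to bound the correlation between $\bA$ and any bounded function of its witness. Write $z^+=\max\{z,0\}$.

\begin{lemma}\label{l:key}
For $x\in X$ and $S\in\supp\omega$, let $f_x(S)\in[-1,1]$, with $f_x(S)=0$ whenever $x\in S$. Put $v_x(A)=\E[f_x(\bS)\,|\,\bA=A]$. Then
\[
\E\sum_{x\in\bA}v_x(\bA)^+\le4q\,\E\sum_{x\notin\bA}v_x(\bA)^++8q\,\E\sum_{x\in X}f_x(\bS)^2+4\,\E\log\frac{(32q)^{|\bS|}}{\pi[\bS]}\,.
\]
\end{lemma}

\begin{proof}
Let $\xi'$ be a copy of $\xi$, independent of everything else, and set
\[
\sigma_x=\one\{\xi_x=0\}-\one\{\xi'_x=0\}\,,\qquad\ell_x=\min\{\xi_x,\xi'_x\}\,.
\]
For $S\in\supp\omega$, let $z(S)=|S|\log(8q)+2q\sum_xf_x(S)^2$. For $A\in\supp\pi$, let
\[
\psi(A,\ell)=\sum_{S\subseteq A}w_S\bigg(z(S)-\log\pi[S]+(\log4)\sum_{x\in S}\ell_x\bigg)\,.
\]
We estimate from both sides the mean of
\[
\Gamma(\xi,\xi')=\max_{A\in\supp\pi}\bigg\{\sum_{x\in X}\sigma_x\,v_x(A)^+-\psi(A,\ell)\bigg\}\,.
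\]

\emph{Lower bound.} The function $\Gamma$ is nonincreasing in $\xi$. By Lemma~\ref{l:labels}, its mean does not increase if we replace $\xi$ by $\zeta$. We then bound the maximum from below by its term $A=\bA$. Given $\bA$, each $x\in\bA$ has $\zeta_x=0$ with probability $1/2$, and $\zeta_x$ has mean at most $1$. Since $\PP(\xi'_x=0)\le q$, it follows that
\begin{equation}\label{e:lower}
\E\Gamma(\xi,\xi')\ge\frac12\,\E\sum_{x\in\bA}v_x(\bA)^+-q\,\E\sum_{x\in X}v_x(\bA)^+-2q\,\E\sum_{x\in X}f_x(\bS)^2-\E\log\frac{(32q)^{|\bS|}}{\pi[\bS]}\,.
\end{equation}

\emph{Removing the positive parts.} For real functions $v$ and $c$ on a finite set,
\begin{equation}\label{e:contraction}
\max(c+v^+)+\max(c-v^+)\le\max(c+v)+\max(c-v)\,.
\end{equation}
Indeed, if the maxima on the left are attained at $A$ and $A'$, then their sum is at most $c(A)+c(A')+|v(A)-v(A')|$, which is at most the right-hand side.

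Fix $x$, and condition on the unordered pair $\{\xi_x,\xi'_x\}$ and on all other coordinates. This determines $\ell$, and leaves $\sigma_x$ either zero or a uniform sign. By \eqref{e:contraction}, replacing $v_x(A)^+$ by $v_x(A)$ cannot decrease the expected maximum. Doing so for each $x$ in turn yields
\[
\E\Gamma(\xi,\xi')\le\E\max_{A\in\supp\pi}\sum_{S\subseteq A}w_S\Big(\Lambda(S)-z(S)+\log\pi[S]\Big)\,,
\]
where
\[
\Lambda(S)=\sum_{x\notin S}\sigma_xf_x(S)-(\log4)\sum_{x\in S}\ell_x\,.
\]

\emph{Upper bound.} For $A\in\supp\pi$, the weights $(w_S)_{S\subseteq A}$ sum to one. By Jensen's inequality and \eqref{e:weights},
\[
\sum_{S\subseteq A}w_S\Big(\Lambda(S)-z(S)+\log\pi[S]\Big)\le\log\sum_{S\in\supp\omega}\omega(S)\,e^{\Lambda(S)-z(S)}\,.
\]
The right-hand side does not depend on $A$.

We have $\PP(\xi_x\le i)\le2^{i+1}q$ for all $0\le i\le L$, so
\[
\E\,4^{-\ell_x}\le2\,\E\,4^{-\xi_x}\le2\sum_{i\ge0}4^{-i}2^{i+1}q=8q\,.
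\]
For $|f|\le1$ we also have $\E e^{\sigma_xf}\le1+2q(\cosh f-1)\le e^{2qf^2}$. Independence over $x$ now gives $\E e^{\Lambda(S)}\le e^{z(S)}$ for each $S$. A second use of Jensen's inequality shows that $\E\Gamma(\xi,\xi')\le0$. Together with \eqref{e:lower} and $1/2-q\ge1/4$, this proves the lemma.
\end{proof}

\subsection{Truncation}\label{ss:trunc}

The functions $u_x/\delta$ need not lie in $[-1,1]$. We apply Lemma~\ref{l:key} to their truncations, and treat the large values directly.

\begin{proof}[Proof of Theorem~\ref{thm:step}]
By Lemma~\ref{l:reduction}, we must verify \eqref{e:goal}. Let $f_x=\max\{-1,\min\{1,u_x/\delta\}\}$, and define $v_x$ as in Lemma~\ref{l:key}. We omit the arguments $\bS$ and $\bA$. The definition of $Q$ gives
\begin{equation}\label{e:Q}
\E\sum_xf_x^2\le\frac Q{\delta^2}\,,\qquad\E\sum_x|u_x|\one\{|u_x|>\delta\}\le\frac Q\delta\,.
\end{equation}
Since $u_x\le\delta f_x+u_x\one\{u_x>\delta\}$, we have
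\begin{equation}\label{e:split}
\E\sum_{x\in\bA}u_x\le\delta\,\E\sum_{x\in\bA}v_x^++\E\sum_{x\in\bA}u_x\one\{u_x>\delta\}\,.
\end{equation}

For the first term, note that $\delta f_x\le u_x+|u_x|\one\{|u_x|>\delta\}$. So \eqref{e:sign} and \eqref{e:Q} imply $\E\sum_{x\notin\bA}v_x^+\le Q/\delta^2$. Next, \eqref{e:omega} and $N\ge1$ give $\kappa^{|S|}/\pi[S]\le\omega(S)^{-1/s}$, whence
\[
\E\log\frac{(32q)^{|\bS|}}{\pi[\bS]}\le m\log64+\frac Hs\,.
\]
Lemma~\ref{l:key}, with $q=2\kappa$, therefore yields
\begin{equation}\label{e:first}
\delta\,\E\sum_{x\in\bA}v_x^+\le\frac{24\kappa Q}\delta+4\delta\Big(m\log64+\frac Hs\Big)\,.
\end{equation}

For the second term, write $\alpha(S,x)=\pi[S\cup\{x\}]/\pi[S]=\PP(x\in\bA\,|\,\bS=S)$. The term equals
\[
\sum_{S\in\supp\omega}\,\sum_{x\notin S}\omega(S)\,\alpha(S,x)\,u_x(S)\one\{u_x(S)>\delta\}\,.
\]
By \eqref{e:Q}, the pairs with $\alpha(S,x)\le\kappa$ contribute at most $\kappa Q/\delta$. For the other pairs we use $u_x\le1$ and
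\[
\omega(S)\,\alpha(S,x)\le\kappa\,\omega(S)\Big(\frac{\alpha(S,x)}\kappa\Big)^s=\kappa\,\omega(S\cup\{x\})\,.
\]
As $\sum_S\sum_{x\notin S}\omega(S\cup\{x\})=m$, they contribute at most $\kappa m$.

Inserting these bounds and \eqref{e:first} into \eqref{e:split}, and recalling that $\delta=100s\kappa$, we conclude that
\[
\E\sum_{x\in\bA}u_x\le\frac{25\kappa Q}\delta+4\delta\Big(m\log64+\frac Hs\Big)+\kappa m
\le\frac Q{4s}+2000s\kappa\Big(m+\frac Hs\Big)\,.\qedhere
\]
\end{proof}

\subsection{Proof of main theorem}\label{ss:main}

It remains to integrate Theorem~\ref{thm:step} as the density decreases from $1$ to $p$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $c=10^{-6}$ and $C=16/c^2$. Put $T=\log(1/p)$ and $a=r/(r+1)\ge1/2$. For $0\le t\le T$, define
\[
\beta=e^{a(t-T)}\le1\,,\qquad s(t)=(r+1)(1+\beta)\,,\qquad\kappa(t)=\frac{c\,\beta e^{2\beta}}{r+1}\,.
\]
Then $s\ge2$ and $s\kappa\le15c\beta$. In particular $\kappa\le1/(100s)$, and $\epsilon=2000s\kappa\le\beta/4$. Since $1-1/s\le a+\beta/2$, the derivatives in $t$ satisfy
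\begin{equation}\label{e:schedule}
\frac{\dot\kappa}\kappa=a+2a\beta\ge1-\frac1s+\epsilon\,,\qquad\frac{\dot s}s=\frac{a\beta}{1+\beta}\ge\epsilon\,.
\end{equation}
For $V\subseteq X$, let $N_t(V)=N_{s(t),\kappa(t)}(\{A\in\sA:A\subseteq V\})$. Define
\[
\Phi_t(V)=\max\Big\{N_t(V)^{-2},\frac14\Big\}\,,\qquad g(t)=\E_{\bV\sim\Q_{e^{-t}}}\Phi_t(\bV)\,.
\]
These functions are continuous in $t$. We claim that $g$ is nondecreasing.

Let $D_+$ denote the lower right Dini derivative in $t$. For $t<T$,
\[
D_+g(t)\ge\E_{\bV\sim\Q_{e^{-t}}}\bigg[D_+\Phi_t(\bV)-\sum_{x\in\bV}\Big(\Phi_t(\bV)-\Phi_t(\bV\setminus\{x\})\Big)\bigg]\,.
\]
We check that the bracket is nonnegative for every $V$. This is clear if $\Phi_t(V)=1/4$, the least possible value. Otherwise $N=N_t(V)<2$. Let $\nu$ be a minimizer for $N_t(V)$, with associated quantities $m$ and $H$. We have $\Phi_{t'}(V)\ge\|\nu\|_{s(t'),\kappa(t')}^{-2}$ for all $t'$, with equality at $t'=t$. Hence \eqref{e:derivs}, \eqref{e:schedule} and Theorem~\ref{thm:step} give
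\[
D_+\Phi_t(V)\ge\frac2{N^2}\bigg(\frac{\dot\kappa}\kappa\,m+\frac{\dot s}s\cdot\frac Hs\bigg)
\ge\sum_{x\in V}\bigg(\frac1{N^2}-\frac1{N_t(V\setminus\{x\})^2}\bigg)
\ge\sum_{x\in V}\Big(\Phi_t(V)-\Phi_t(V\setminus\{x\})\Big)\,.
\]
Thus $D_+g\ge0$ on $[0,T)$, and the claim follows by continuity.

At time zero we use the measure $\pi$ from the statement. We have $\kappa(0)\ge cp^a/(r+1)$ and $(r+1)^{1+1/r}\le4r$, so
\[
\kappa(0)^{r+1}\ge\Big(\frac{c^2p}{4r}\Big)^r\ge\Big(\frac4R\Big)^r\,.
\]
Because $s(0)\ge r+1\ge2$ and $N_0(X)\ge1$, this implies
\[
N_0(X)^2\le\|\pi\|_{r+1,\kappa(0)}^{r+1}\le1+4^{-r}\Delta_r(\pi,R)\,.
\]
Therefore $g(T)\ge g(0)\ge1-4^{-r}\Delta_r(\pi,R)$. On the other hand $\Phi_T\le1$, and $\Phi_T(V)=1/4$ whenever $V$ contains no member of $\sA$. The $\Q_p$-probability of this event is thus at most $\frac43\,4^{-r}\Delta_r(\pi,R)\le e^{-r}\Delta_r(\pi,R)$.
\end{proof}

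\section{Comments}\label{s:comments}

\subsection{Comparison with other versions of the spread lemma}\label{ss:other}

The proofs in \cite{ALWZ,FKNP,Rao,Tao,MNSZ,PP} add random elements in rounds. Each round shrinks the uncovered part of a set by a constant factor, which is the source of $\log k$. Our argument never measures the size of $\bA$.

Several of its ingredients come from elsewhere. Johansson, Kahn and Vu \cite{JKV} followed a random deletion process to find thresholds for factors. Paying for an entropy term by varying the exponent of a norm is the device of Gross \cite{Gross}. Inequality \eqref{e:contraction} is the basic step of the contraction principle of Ledoux and Talagrand \cite{LT}. The use of spreadness through an orthogonal expansion is due to Li \cite{Li}, and was developed in \cite{FW,PT}. A related use of labels at many scales appears in \cite{OAI}. Here the many labels in Lemma~\ref{l:labels} produce the factor $q^{|\bS|}$ in the last term of Lemma~\ref{l:key}. Without that factor we would lose $\log r$ in Theorem~\ref{thm:main}.

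Shangguan \cite{Shang} proved that $k$ can be replaced by the VC dimension in the spread lemma. The next lemma shows that this is a case of Theorem~\ref{thm:main}: taking $r=\log_2(66d^2/\eta)$ gives failure probability at most $\eta$ for $p\ge2Cr/R$.

\begin{lemma}\label{l:vc}
Suppose that $\pi$ is $R$-spread with $R\ge e$, and that its support has VC dimension at most $d$, where $d\ge1$. Then $\Delta_r(\pi,R/2)\le1$ for all $r\ge\log_2(66d^2)$.
\end{lemma}

\begin{proof}
Fix an integer $j\ge1$ and a real $b\ge1$. Let $\mathcal G$ consist of the $j$-sets $S$ with $R^j\pi[S]\ge b^{-j}$, and write $\sum_{S\in\mathcal G}\pi[S]=y^j$. We claim that $y\le22d^2b$, and may assume $y\ge1$.

The union $Y$ of $\mathcal G$ satisfies $|Y|+1\le j(ybR)^j+1\le(2ybR)^j$. By the Sauer--Shelah lemma, $\bA\cap Y$ takes at most $(|Y|+1)^d$ values. Each value $B$ has probability at most $R^{-|B|}$, so $\E R^{|\bA\cap Y|}\le(2ybR)^{jd}$. By Jensen's inequality and $\log R\ge1$,
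\[
y^j\le\E\binom{|\bA\cap Y|}j\le(2d)^j\,\E e^{|\bA\cap Y|/(2d)}\le(2d)^j(2eyb)^{j/2}\,.
\]
Thus $y\le8ed^2b\le22d^2b$, as claimed.

Integrating over the level $z=b^{-j}\in(0,1]$ gives
\[
\sum_{|S|=j}\pi[S]\big(R^j\pi[S]\big)^r\le(22d^2)^j\int_0^1rz^{r-2}\,dz\le2(22d^2)^j\,.
\]
Hence $\Delta_r(\pi,R/2)\le2\sum_{j\ge1}(22d^22^{-r})^j\le1$.
\end{proof}

\subsection{Comparison with the second moment method}\label{ss:second}

The weighted count $\sum_A\pi(A)p^{-|A|}\one\{A\subseteq\bV\}$ has mean one, and by \eqref{e:replica} its variance is $\Delta_1(\pi,(1-p)/p)$. Up to constants, the case $r=1$ of Theorem~\ref{thm:main} is therefore Chebyshev's inequality. For larger integers $r$, the quantity \eqref{e:replica} involves only the elements common to all $r+1$ samples, and it can be small when the variance is enormous.

To see this, split $X$ into blocks of sizes $n_1,\dots,n_k$. Let $\sA$ consist of the sets with one element in each block, and let $\pi$ be uniform. Then
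\[
\Delta_r(\pi,R)=\prod_{i=1}^k\big(1+(R/n_i)^r\big)-1\,.
\]
Take one block of size $n$ and $n^2$ blocks of size $n^2$. The size and VC versions of the spread lemma require $p$ of order $(\log n)/n$, and $\Delta_1(\pi,R)\ge R$. However $\Delta_2(\pi,n/2)<1$, so Theorem~\ref{thm:main} gives the true order $1/n$.

The same construction shows that the factor $r$ is necessary. For an integer $r\ge1$, take $2^r$ blocks of size $n\ge r$, and let $R=n/4$. Then $\Delta_r(\pi,R)\le e^{1/2}-1<1$. At $p=r/(8R)\le1/2$, each block is missed with probability $(1-p)^n\ge4^{-pn}=2^{-r}$. So $\bV$ contains a member of $\sA$ with probability at most $1/e$.

\subsection{The example of spanning graphs}\label{ss:graphs}

\begin{proof}[Proof of Corollary~\ref{c:graphs}]
Add isolated vertices so that $F$ has $n$ vertices, and let $\bA$ be the edge set of a uniformly random copy of $F$ in $K_n$. Consider an edge set $S$ with $\pi[S]>0$ that spans $v$ vertices and has $h$ components. There are at most $n^hD^{v-h}$ embeddings of $S$ in $F$, and $n!/(n-v)!\ge(n/e)^v$. Taking products over the components $J$ of $S$, we get
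\[
\pi[S]\le\prod_Jn^{1-v(J)}D^{v(J)-1}e^{v(J)}\le\prod_Jn^{-\gamma}(e^2Dq)^{|J|}\,.
\]
A connected subgraph with $j$ edges is traced by a closed walk of length $2j$, so $F$ has at most $nD^{2j}$ of them. With $r=1/\gamma$ and $R=1/(100D^3q)$, it follows that
\[
1+\Delta_r(\pi,R)\le\exp\bigg(\sum_{j\ge1}nD^{2j}\cdot\frac1n\Big(\frac{e^2}{100D^2}\Big)^j\bigg)<1.1\,.
\]
Theorem~\ref{thm:main} completes the proof.
\end{proof}

For a perfect matching we may take $q=n^{\gamma-1}$. The best choice is then $\gamma=1/\log n$, which gives the correct order $(\log n)/n$.

Now let $F$ be any disjoint union of squares of cycles, each of length at least $\log n$, on at most $n$ vertices in total. Take $q=e^6/\sqrt n$, and let $J$ be a connected subgraph with at least one edge. If $J$ uses fewer than half of the vertices of its cycle, then it lies in the square of a path, so $|J|\le2v(J)-3$. Otherwise $(\log n)/4\le|J|\le2v(J)$. In both cases $n^{v(J)-1}q^{|J|}\ge n^{1/2}$. Hence $F$ appears with probability at least $0.9$ at some $p=O(n^{-1/2})$. For a single spanning cycle this is the theorem of Kahn, Narayanan and Park \cite{KNP}, obtained here from the case $r=2$.

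General logarithm-free bounds for spanning graphs were proved by Riordan \cite{Rio}, and by Chen, Han and Luo \cite{CHL}, who assume a density deficit for subgraphs up to linear size. Corollary~\ref{c:graphs} needs the surplus $n^\gamma$ only for subgraphs with fewer than $\log n$ edges. For larger ones it is enough that $n^{v(J)-1}q^{|J|}\ge1$, since replacing $q$ by $eq$ supplies the rest.

\end{document}
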